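# The Exact Step-Size Limit of Decentralized Local Updates with Dual-Slow Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-slow estimation (DSE), proposed by Luo et al., lets every node take $\tau$ uncorrected local steps and then applies gradient tracking to the accumulated update. Its analysis requires a step size of order $(1-\lambda)^2/(\tau L)$, where $1-\lambda$ is the spectral gap. We ask how large the step size can be on a given network. For convex $L$-smooth losses, every $\tau$, and every doubly stochastic mixing matrix $W$ with positive gap, we show that the stability limit is exactly
$$\gamma^\star=\frac{2}{L\,(1+\tau\,\nu(W))},$$
where $\nu(W)\ge0$ is explicit. Up to $\gamma^\star$, the averaged iterate is a nonexpansive function of the initial point on every sample path. Above $\gamma^\star$, it can diverge exponentially on two-dimensional least squares. With exact gradients, DSE converges on all strongly convex problems for all $\tau$ if and only if $\nu(W)=0$. For symmetric $W$, this means that no eigenvalue is below $-1/3$, and the rings on which DSE was tested lie exactly on this boundary. Finally, no fixed linear tracking protocol is stable for all $\tau$ and all non-symmetric $W$.

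## 1 Introduction

Communication is often the main cost of training a model on many machines. Decentralized learning lowers it by letting each of $N$ nodes talk only to its neighbors, with weights given by a mixing matrix $W$. Local updates lower it further by placing $\tau$ gradient steps between two exchanges. The nodes aim to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),$$
where $f_i$ is the mean of the sample losses at node $i$.

Luo et al. [1] combine these ideas in an unusual way. Their method, DSE, leaves the local steps uncorrected and tracks the displacement that they produce. Their guarantee is for non-convex losses, and on their ring of 40 nodes it requires $\gamma\le3.5\times10^{-6}/(\tau L)$. Their experiments on that ring use step sizes up to $0.1$ and $\tau$ up to $20$. For comparison, server-based federated averaging (FedAvg) is stable on convex losses for every $\gamma<2/L$ and every $\tau$. This suggests a question:

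*On which networks does tracking the accumulated update cost nothing in step size, and what exactly does it cost on the others?*

Our contributions are as follows.

- We determine the stability limit for each pair $(W,\tau)$, including its constant (Theorems 1 and 2). Faster mixing can make the limit smaller.
- We characterize the matrices on which DSE with exact gradients converges for every $\tau$ (Theorem 3). For the symmetric ones, we prove a linear rate in which conditioning and network enter additively (Theorem 4).
- We prove that no fixed linear tracking protocol removes the restriction for all non-symmetric matrices (Theorem 5).

**Table 1.** Step-size conditions for tracking methods. The first two rows bound stationarity, the third gives exact minimization, and the last concerns stability and convergence to the fixed point of FedAvg.

| Analysis | Losses | $W$ | $\tau$ | Step size |
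|---|---|---|---|---|
| DSE [1] | non-convex | doubly stochastic | any | $O((1-\lambda)^2/(\tau L))$ |
| Corrected local steps [8, 9] | non-convex | symmetric | any | $O(1/(\tau L))$ times a network factor |
| Primal–dual [5, 6] | strongly convex | positive semidefinite | $1$ | below $2/L$ |
| DSE, this paper | convex | doubly stochastic | any | $\gamma^\star$, sharp for each $(W,\tau)$ |

## 2 Related Work

Gradient tracking removes the disagreement that heterogeneous data cause in decentralized gradient descent [2, 3]. For $\tau=1$, DSE is the method Aug-DGM of [2]. Without local updates, network-independent step sizes are known for symmetric matrices [4, 5, 6]. We claim no novelty for sufficiency in that case, and the Lyapunov function behind Theorem 4 is of the primal–dual type used there. The spectral dependence of stochastic tracking is studied in [7].

To save communication, [8, 9] place the tracking correction inside the local loop, and [10] studies the benefit of local updates for symmetric $W$. Uncorrected local steps lead instead to the fixed point of FedAvg, which in general differs from the minimizer of $F$ [11, 12]. Their accumulated update need not be a gradient field [13]. Our notion of stability is the nonexpansiveness used for SGD in [14].

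Our sufficiency proof is a circle-criterion argument [15], a technique applied to decentralized methods in [16]. Converses to such criteria are known when the perturbation may be an arbitrary time-varying operator with memory [17]. Here the perturbation must consist of exactly $\tau$ convex gradient steps, and our main point is that the criterion is still exact. Theorem 3 borrows the classical device of turning a vector slowly by many contractions (see [19]). Theorem 5 uses Julia's lemma on a face of the bidisc, as in [20]. We know of no earlier exact step-size limit for tracking with local updates.

## 3 Preliminaries

### 3.1 Notations

A network vector $a=(a^{(1)},\dots,a^{(N)})$ has one entry per node. We set
$$(Wa)^{(i)}=\sum_jw_{ij}a^{(j)},\qquad\langle a,b\rangle=\frac1N\sum_i\langle a^{(i)},b^{(i)}\rangle .$$
A point of $\mathbb R^d$ is identified with the network vector that repeats it at every node. We write $\bar a$ for the mean of $a$ and $\tilde a=a-\bar a$. A superscript $*$ denotes the conjugate transpose, and $Q=\mathbf 1\mathbf 1^T/N$.

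### 3.2 Assumptions

**Assumption 1 (Network).** $N\ge2$, $W$ is doubly stochastic, and $\lambda=\|W-Q\|<1$.

**Assumption 2 (Losses).** Every sample loss is convex with an $L$-Lipschitz gradient, and $0<\gamma<2/L$.

Both hold throughout unless stated otherwise. We need no bound on noise or heterogeneity.

An instance is *regular* if the gradients are exact, each $f_i$ is $C^\infty$ with $\mu I\preceq\nabla^2f_i\preceq LI$ for some $\mu>0$, and all differences $\nabla f_i-\nabla f_j$ are bounded. Regular instances satisfy all the assumptions that [1] places on the losses.

## 4 Algorithm and Convergence Results

### 4.1 Algorithm description

All nodes start from the same point $x_0$, with $y_0=h_{-1}=0$. In round $r$, node $i$ takes $\tau$ mini-batch gradient steps of size $\gamma$ from $x_r^{(i)}$. Let $h_r^{(i)}$ be its starting point minus its end point. The nodes then compute
$$y_{r+1}=W(y_r+h_r-h_{r-1}),\qquad x_{r+1}=W(x_r-y_{r+1}).\tag{1}$$
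This is DSE-SGD of [1]. With exact gradients, it coincides with the variance-reduced version DSE-MVR.

With exact gradients, $h_r^{(i)}=h^{(i)}(x_r^{(i)})$ for fixed maps $h^{(i)}$. A *FedAvg fixed point* is a zero $x^\circ$ of $\sum_ih^{(i)}$, and we write $h^\circ=(h^{(i)}(x^\circ))_i$. For strongly convex losses, exactly one exists, by the contraction principle.

### 4.2 Results for a Given Interval

Define $G(z)=(z-1)W^2(zI-W)^{-2}$ and
$$\nu=\nu(W)=\sup_{|z|=1,\ z\ne1}\lambda_{\max}\big(-I-G(z)-G(z)^*\big).$$
The matrix in parentheses annihilates $\mathbf 1$, so $\nu\ge0$. Put
$$\gamma^\star=\frac2{L(1+\tau\nu)},\qquad\delta=\frac{2-\gamma L}{\tau\gamma L}.$$
Then $\gamma\le\gamma^\star$ is equivalent to $\nu\le\delta$.

**Theorem 1 (Stability).**

(a) If $\gamma\le\gamma^\star$, any two runs that use the same mini-batches satisfy
$$\|\bar x_R-\bar x_R'\|\le\|x_0-x_0'\|\quad\text{for all }R.$$

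(b) Suppose that $\gamma<\gamma^\star$, the gradients are exact, and a FedAvg fixed point $x^\circ$ exists. Then all nodes converge to a common FedAvg fixed point, and
$$\sum_{r\ge0}\|\bar x_{r+1}-\bar x_r\|^2\le\frac{2\|x_0-x^\circ\|^2}{\delta-\nu}+\frac{8\lambda^4\|h^\circ\|^2}{(1-\lambda^2)^3(\delta-\nu)^2}.$$

(c) Let $\nu=0$ and drop Assumption 2. Suppose that two runs use the same local maps from starting point to end point, each $M$-Lipschitz with $M\ge1$. Then $\|x_R-x_R'\|\le M^R\|x_0-x_0'\|$.

Part (c) is the bound that holds with a server. It covers non-convex losses. It also covers stochastic DSE-MVR, whose estimator is reset in every round.

**Theorem 2 (Sharpness).** Let $\gamma>\gamma^\star$.

(a) There are finitely many sample losses $\frac12\langle\phi,x\rangle^2$ on $\mathbb R^2$, with $\|\phi\|^2<L$, a periodic sample order, and an initial point for which $\limsup_r\|\bar x_r\|^{1/r}>1$.

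(b) On the same data, with independent uniform sampling and batch size one, $\sup_r\mathbb E\|\bar x_r\|^p=\infty$ for all large $p$.

(c) For every $C$, some regular instance on $\mathbb R^3$ has two runs with $\|\bar x_R-\bar x_R'\|>C\|x_0-x_0'\|$ for some $R$.

**Remark 1.** The losses in Theorem 2(a) are all minimized at $0$. For $\gamma\le\gamma^\star$, Theorem 1(a) gives $\|\bar x_r\|\le\|x_0\|$ on all such data and in every order. So the worst case passes directly from no amplification to exponential growth.

**Proposition 1 (Values of $\nu$).**

(a) If $W$ is symmetric with smallest eigenvalue $w$, then
$$\nu=\max\Big\{0,\ \frac{4w^2}{(1+w)^2}-1\Big\}.$$
In particular, $\nu=0$ if and only if $w\ge-1/3$.

(b) For every $W$, $\nu\le\max\{0,\ 4\lambda^2/(1-\lambda)^2-1\}$.

(c) Suppose that $W_n$ has an eigenvalue $1-t_n(a-\mathrm ib)+o(t_n)$, where $t_n\downarrow0$, $a>0$ and $b\neq0$. Then $\nu(W_n)=\Omega(1/t_n)$.

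**Remark 2.** By (a), the bound in (b) is attained by symmetric matrices with eigenvalue $-\lambda$. As $\lambda\to1$, the order $(1-\lambda)^2/(\tau L)$ in [1] is therefore the best stability condition that uses only $\lambda$. For an individual network it can be far from the truth.

### 4.3 Results for All Intervals

The divergence in Theorem 2(a) uses the order of the samples. The next result shows that the condition $\nu=0$ also decides convergence when there is no sampling.

**Theorem 3.** Fix $\gamma$. DSE converges on every regular instance, for every $\tau$ and every initial point, if and only if $\nu(W)=0$. More precisely, if $\nu>0$, there is a constant $C(W)$ such that, whenever $\gamma\tau L\ge C(W)$, some regular instance on $\mathbb R^8$ has a non-convergent run.

**Remark 3.** Quadratic losses do not reveal this threshold. For convex quadratics with exact gradients and $\gamma L\le1$, each $h^{(i)}$ is the gradient of a convex 1-smooth function. The proof of Theorem 1(b) then applies with $\delta=1$. It gives convergence for all $\tau$ whenever $\nu<1$, which for symmetric $W$ means $w>1-\sqrt2$.

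**Theorem 4.** Let $W$ be symmetric with $W\succeq-\frac13I$. Suppose that every $f_i$ is $\mu$-strongly convex, the gradients are exact, and $\gamma\le1/L$. Then
$$\|x_R-x^\circ\|^2\le\Big(1+\frac1K\Big)^{-R}\Big(\|x_0-x^\circ\|^2+\frac{\|h^\circ\|^2}{(1-\lambda)^2}\Big),$$
where $K=20\max\{1+1/(\gamma\tau\mu),\ (1-\lambda)^{-2}\}$.

At $\gamma=1/L$, DSE thus reaches $x^\circ$ to accuracy $\epsilon$ in $O\big((\frac L{\tau\mu}+\frac1{(1-\lambda)^2})\log\frac1\epsilon\big)$ rounds.

A symmetric $W$ can always be repaired by using $(I+W)/2$. We now show that no such universal repair exists for non-symmetric matrices. A *tracking protocol* is a rule
$$x_r=x_0-\sum_{j<r}g_{r-j}(W)h_j,$$
where the $g_k$ are real polynomials, independent of $W$, such that for some constant $D$,
$$\deg g_k\le Dk,\qquad g_k(1)=1,\qquad\sum_{k\ge1}g_k(w)=0\ \text{ for }|w|<1 .$$
These conditions say that communication per round is bounded, that the mean moves by $-\bar h_r$, and that constant heterogeneity leaves no lasting disagreement. DSE is an example (Lemma 5.1), as are its variants with lazy or repeated mixing.

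**Theorem 5.** For every tracking protocol, there are a matrix $W$ satisfying Assumption 1 and a constant $C$ with the following property. Whenever $\gamma\tau L\ge C$, the ratio $\|\bar x_R\|/\|x_0\|$ is unbounded over horizons $R$ and sequences of losses $\frac12\langle\phi,x\rangle^2$ on $\mathbb R^2$ with $\|\phi\|^2<L$.

Independence of $W$ matters here. If $\lambda$ is known, one can replace $W$ by a power $W^m$ with $\lambda^m\le1/3$ and apply Proposition 1(b).

## 5 Outline of the Convergence Analysis

We compare the energy that communication can add with the energy that local steps must remove. All proofs are in the Appendix. Set
$$G_k=kW^{k+1}-(k-1)W^k,\qquad(G*v)_r=\sum_{j<r}G_{r-j}v_j,$$
and, for a sequence $v_0,\dots,v_{R-1}$ of network vectors,
$$\mathcal E(v)=\sum_{r<R}\big(\|v_r\|^2+2\langle v_r,(G*v)_r\rangle\big).$$

**Lemma 5.1 (Communication).** The iterates satisfy $x_r=x_0-(G*h)_r$. Every finite sequence satisfies
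$$\mathcal E(v)\ge\Big\|\sum_r\bar v_r\Big\|^2-\nu\sum_r\|v_r\|^2 .$$
If $\delta<\nu$, there is a finite sequence $v_r\in\mathbb R^N$ with
$$\bar v_r=0\ \text{ for all }r,\qquad\mathcal E(v)<-\delta\sum_r\|v_r\|^2.\tag{2}$$

**Lemma 5.2 (Local steps).** Apply the same $\tau$ local steps to two points with difference $e$, and let $v$ be the difference of the accumulated updates. Then $2\langle e,v\rangle\ge(1+\delta)\|v\|^2$.

Lemma 5.2 is the standard bound for compositions of averaged maps [18]. These two lemmas give Theorem 1. For the converse, we let one coordinate follow a sequence satisfying (2) and store the energy gained in the mean of a second coordinate. Communication preserves that mean, so the gain can be repeated.

**Lemma 5.3 (Amplification).** Suppose that $v_0,\dots,v_{R-1}$ satisfies (2). There are $\rho>1$ and losses $\frac12\langle\phi,x\rangle^2$ on $\mathbb R^2$ with $\|\phi\|^2<L$, one for each node and step, such that the run from $x_0=(1,0)$ has $\bar x_R=\rho x_0$. The same holds for any tracking protocol, with $g_k(W)$ in place of $G_k$.

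To pass to exact gradients, we build a single loss that shows a chosen Hessian at each point of a local trajectory.

**Lemma 5.4 (Prescribed Hessians).** Let $f^0$ be a quadratic with Hessian $\frac L2I$. Let $P_1,\dots,P_m$ be distinct points, and let $0\prec B_j\prec LI$. There is a smooth compactly supported $\psi$, equal to $1$ near $0$, whose translates to the $P_j$ have disjoint supports and for which
$$f(x)=f^0(x)+\frac12\sum_j\psi(x-P_j)\big\langle x-P_j,(B_j-\tfrac L2I)(x-P_j)\big\rangle$$
has all Hessian eigenvalues in a compact subset of $(0,L)$.

## 6 Examples

We evaluate the limit analytically on standard networks and report no numerical experiments. On a $D$-regular graph, the Metropolis weights used in [1] equal $1/(D+1)$. If the graph is bipartite, the smallest eigenvalue is $(1-D)/(1+D)$, and Proposition 1(a) gives $\nu=D(D-2)$.

**Table 2.** Stability limits.

| Network | $\nu$ | $\gamma^\star L$ |
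|---|---|---|
| Ring of any size | $0$ | $2$ |
| Two-dimensional torus with even sides | $8$ | $2/(1+8\tau)$ |
| Hypercube, $N=2^n$, $n\ge2$ | $n(n-2)$ | $2/(1+\tau n(n-2))$ |
| Directed exponential graph, $N=2^n$ | $\Omega(n)$ | $O(1/(\tau n))$ |

For the last row [21], $W=(I+\sum_{j=0}^{n-1}U^{2^j})/(n+1)$, where $U$ is the cyclic shift. It has the eigenvalue $1-\frac1{n+1}\sum_{l=1}^n(1-e^{2\pi\mathrm i/2^l})$. The sum converges to a non-real number with positive real part, so Proposition 1(c) applies.

The rings in [1] have 20 and 40 nodes, so their smallest eigenvalue is exactly $-1/3$. Any increase in the common edge weight would make $\nu$ positive.

## 7 Conclusion

For convex losses, the stability limit of DSE depends on the network through the single number $\nu(W)$. When it vanishes, DSE admits the step sizes of FedAvg for every interval. Otherwise the limit decays like $1/\tau$, with a constant that we determined exactly. The limit point is that of FedAvg, so client drift remains. For $\nu>0$ and a fixed $\tau$, we have not determined the largest step size at which exact-gradient runs still converge, which may exceed $\gamma^\star$.

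## Appendix

### A Preliminary Lemmas

Put $q_r=y_r-h_{r-1}$, so that $q_0=0$. Then (1) becomes
$$x_{r+1}=Wx_r-W^2(q_r+h_r),\qquad q_{r+1}=Wq_r-(I-W)h_r.\tag{3}$$
In particular, $\bar q_r=0$ and $\bar x_{r+1}=\bar x_r-\bar h_r$. We write (3) as $S_{r+1}=\mathcal AS_r+\mathcal Bh_r$, on the space of states $S=(x,q)$ with $\bar q=0$. As $n\to\infty$,
$$\mathcal A^n(x,q)=(W^nx-nW^{n+1}q,\ W^nq)\longrightarrow\Pi(x,q):=(\bar x,0).\tag{4}$$

**Proof of Lemma 5.1.** By (3) and (4), the first component of $\mathcal A^{k-1}\mathcal Bh$ is $-G_kh$. This gives the formula for $x_r$.

The matrix $W$ preserves both $\mathbf 1$ and $\mathbf 1^\perp$, so $\mathcal E(v)=\mathcal E(\bar v)+\mathcal E(\tilde v)$. Since $G_k\mathbf 1=\mathbf 1$, we have $\mathcal E(\bar v)=\|\sum_r\bar v_r\|^2$. On $\mathbf 1^\perp$ we have $\|G_k\|\le2k\lambda^k$, and $\sum_kG_kz^{-k}=G(z)$ for $|z|=1$. With $\hat v(z)=\sum_r\tilde v_rz^{-r}$, Parseval's identity gives
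$$\mathcal E(\tilde v)=\frac1{2\pi}\int_{|z|=1}\big\langle\hat v,(I+G+G^*)\hat v\big\rangle\,|dz|\ge-\nu\sum_r\|\tilde v_r\|^2 .$$

If $\delta<\nu$, choose $z$ on the unit circle and a unit vector $a\in\mathbb C^N$, $a\perp\mathbf 1$, with
$$m:=\langle a,(I+G(z)+G(z)^*)a\rangle<-\delta .$$
Define the energy of a complex sequence as the sum of the energies of its real and imaginary parts. The sequence $z^ra$, $0\le r<R$, has energy $mR+O(1)$. For large $R$, its real part or its imaginary part therefore satisfies (2). ∎

**Proof of Lemma 5.2.** Let $\Delta_k$ be the difference after $k$ steps, and let $u_k=\Delta_k-\Delta_{k+1}$. Cocoercivity of convex smooth gradients gives $\langle u_k,\Delta_k\rangle\ge\|u_k\|^2/(\gamma L)$. Hence $\|\Delta_k\|^2-\|\Delta_{k+1}\|^2\ge\tau\delta\|u_k\|^2$. Summing over $k$ and using Cauchy–Schwarz yields $\|e\|^2-\|e-v\|^2\ge\delta\|v\|^2$. ∎

**Proof of Lemma 5.3.** Put $\xi_r=-(G*v)_r$ and
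$$\sigma_r^{(i)}=2\xi_r^{(i)}v_r^{(i)}-(1+\delta)(v_r^{(i)})^2 .$$
By (2), $\sum_r\bar\sigma_r>0$. Fix $\eta>0$ so small that $c:=\sum_r(\bar\sigma_r/2-\tau\eta)>0$.

We first prescribe the steps and then find losses that produce them. Drop the indices $i$ and $r$. At local step $k=0,\dots,\tau-1$, the node subtracts the vector
$$u_k=\Big(\epsilon^2\alpha_k,\ \frac{\epsilon v}\tau\Big),\qquad\alpha_k=\frac{v^2}{\gamma L\tau^2}-\frac v\tau\Big(\xi-\frac{kv}\tau\Big)+\eta .$$
Since $\sum_k\alpha_k=\frac{1+\delta}2v^2-\xi v+\tau\eta$, the accumulated update is
$$h=\big(\epsilon^2(\tau\eta-\sigma/2),\ \epsilon v\big).$$
Hence $\bar x_R=(1+c\epsilon^2,0)$.

By the formula $x_r=x_0-(G*h)_r$, the node takes step $k$ from the point
$$a_k=\big(1+O(\epsilon^2),\ \epsilon(\xi-kv/\tau)\big).$$
Therefore
$$\langle u_k,a_k\rangle-\frac{\|u_k\|^2}{\gamma L}=\eta\epsilon^2+O(\epsilon^4).$$
There are finitely many steps, so one small $\epsilon>0$ makes all these quantities positive. Set $\phi=u_k/\sqrt{\gamma\langle u_k,a_k\rangle}$. Then $\|\phi\|^2<L$, and the gradient step at $a_k$ subtracts $\gamma\langle\phi,a_k\rangle\phi=u_k$, as prescribed.

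Of the matrices $G_k$, we used only that they are real and that $\mathbf 1^TG_k=\mathbf 1^T$. ∎

**Proof of Lemma 5.4.** Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $b>0$ be less than half the least distance between the $P_j$. Set $\psi(x)=\psi_0(\eta\log(\|x\|/b))$, with $\psi(0)=1$. As $\eta\downarrow0$, uniformly in $x$,
$$\|x\|\,\|\nabla\psi(x)\|+\|x\|^2\|\nabla^2\psi(x)\|=O(\eta).$$
On the ball around $P_j$, this gives $\nabla^2f=\psi B_j+(1-\psi)\frac L2I+O(\eta)$. Take $\eta$ small. ∎

### B The Proof of Theorem 1

Suppose that $e_r=e_0-b_r-(G*v)_r$, where $e_0$ is the same at all nodes and $\bar b_r=0$. Then $\sum_{r<R}\bar v_r=e_0-\bar e_R$, and
$$\sum_{r<R}\big(2\langle e_r,v_r\rangle-\|v_r\|^2\big)=2\langle e_0,e_0-\bar e_R\rangle-2\sum_{r<R}\langle b_r,v_r\rangle-\mathcal E(v).$$
Lemma 5.1 turns this into
$$\|\bar e_R\|^2+\sum_{r<R}\big(2\langle e_r,v_r\rangle-(1+\nu)\|v_r\|^2\big)\le\|e_0\|^2-2\sum_{r<R}\langle b_r,v_r\rangle.\tag{5}$$

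**(a)** Take $e_r=x_r-x_r'$, $v_r=h_r-h_r'$ and $b_r=0$. By Lemma 5.2, each summand on the left of (5) is at least $(\delta-\nu)\|v_r\|^2\ge0$.

**(b)** Take $e_r=x_r-x^\circ$, $v_r=h_r-h^\circ$ and $b_r=\sum_{k\le r}G_kh^\circ=rW^{r+1}h^\circ$. Since $h^\circ$ has mean zero,
$$\sum_r\|b_r\|^2\le\|h^\circ\|^2\sum_rr^2\lambda^{2r+2}\le\frac{2\lambda^4\|h^\circ\|^2}{(1-\lambda^2)^3}.$$
In (5), apply Lemma 5.2 and the inequality
$$-2\langle b_r,v_r\rangle\le\frac{\delta-\nu}2\|v_r\|^2+\frac2{\delta-\nu}\|b_r\|^2 .$$
This bounds $\sum_r\|v_r\|^2$ by the stated quantity. The claimed estimate follows because $\bar x_{r+1}-\bar x_r=-\bar v_r$.

The $G_k$ are summable on $\mathbf 1^\perp$, so $\tilde e=-b-G*\tilde v$ is square-summable. Thus $\tilde x_r\to0$ and $\bar h_r\to0$, and every cluster point of $\bar x_r$ is a FedAvg fixed point. Lemma 5.2 also gives
$$\|\bar e_{r+1}\|^2=\|\bar e_r\|^2-2\langle\bar e_r,\bar v_r\rangle+\|\bar v_r\|^2\le\|\bar e_r\|^2+2\langle\tilde e_r,\tilde v_r\rangle .$$
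The last term is absolutely summable. Hence $\|\bar x_r-x^\circ\|$ converges, for every FedAvg fixed point $x^\circ$. In particular, a cluster point exists, and taking it as $x^\circ$ proves convergence.

**(c)** Take $e_r$ and $v_r$ as in (a). Inequality (5) holds for arbitrary sequences $v$, and $e_R$ does not depend on $v_R$. We may therefore apply it with horizon $R+1$ and with $v_R$ replaced by $e_R$. This gives
$$\|e_R\|^2\le\|e_0\|^2+\sum_{r<R}\big(\|e_r-v_r\|^2-\|e_r\|^2\big)\le\|e_0\|^2+(M^2-1)\sum_{r<R}\|e_r\|^2 .$$
By induction, $\|e_R\|^2\le M^{2R}\|e_0\|^2$. ∎

### C The Proof of Theorem 2

**(a)** Since $\delta<\nu$, Lemmas 5.1 and 5.3 supply a block of rounds. It acts on states as a linear map $\mathcal P$, and $\Pi\mathcal PS_0=\rho S_0$ for $S_0=((1,0),0)$. Follow the block by $n$ rounds with $\phi=0$, and repeat periodically. One period acts as $\mathcal M_n=\mathcal A^n\mathcal P$, which tends to $\Pi\mathcal P$ by (4).

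Fix $1<\rho_0<\rho$. Take a small circle around $\rho$ that lies in $\{|z|>\rho_0\}$ and avoids the spectrum of $\Pi\mathcal P$. The associated spectral projection of $\Pi\mathcal P$ fixes $S_0$. By continuity, that of $\mathcal M_n$ does not annihilate $S_0$ when $n$ is large. Hence $\|\mathcal M_n^jS_0\|\ge c\rho_0^j$ for all $j$ and some $c>0$.

For large $n$ we also have $\|(I-\Pi)\mathcal M_n\|\le\frac12$, so
$$\|\mathcal M_n^{j+1}S_0\|\le\|\Pi\mathcal M_n^{j+1}S_0\|+\tfrac12\|\mathcal M_n^jS_0\|.$$
If the averaged iterate after $j$ periods were $O(\rho_1^j)$ with $1<\rho_1<\rho_0$, the whole state would be too. This contradicts the lower bound and proves (a).

**(b)** Each node has some finite number $m$ of samples. The first $r$ rounds follow the order in (a) with probability at least $m^{-N\tau r}$. In that order, $\|\bar x_r\|\ge\rho_2^r$ for some $\rho_2>1$ and infinitely many $r$. Take $p$ with $\rho_2^p>m^{N\tau}$.

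**(c)** Choose $R$ with $\|\bar x_R\|>C$ in (a). Let $\phi_{i,n}$ be the feature used by node $i$ at overall step $n<R\tau$. Replace its Hessian by $A_{i,n}=\phi_{i,n}\phi_{i,n}^T+\mu I$. For small $\mu>0$, we have $0\prec A_{i,n}\prec LI$, and still $\|\bar x_R\|>C$.

Put $\beta=1-\gamma L/2\in(0,1)$. On $\mathbb R\times\mathbb R^2$, build $f_i$ by Lemma 5.4 with
$$f^0=\tfrac L4\|\cdot\|^2,\qquad P_n=(\beta^n,0,0),\qquad B_n=\operatorname{diag}(L/2,A_{i,n}).$$
This instance is regular. In the run from $(1,0,0)$, every node takes step $n$ from $P_n$. For small $\epsilon$, the run from $(1,\epsilon,0)$ stays where the cutoffs equal $1$ during these steps. Its first coordinate agrees with that of the first run. Its other two coordinates are $\epsilon$ times the run with Hessians $A_{i,n}$. ∎

### D The Proof of Proposition 1

Write $G_w(z)=(z-1)w^2/(z-w)^2$.

**(a)** For a real eigenvalue $w\in(-1,1)$ and $|z|=1$, put $b=(1+w)^2$ and $y=1+\operatorname{Re}z\in[0,2]$. Expanding gives $\operatorname{Re}[(z-1)(z^*-w)^2]=(2-y)(2y-b)$ and $|z-w|^2=b-2wy$. Therefore
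$$-2\operatorname{Re}G_w(z)=\frac{4w^2}b\cdot\frac{(1-y/2)(1-2y/b)}{(1-2wy/b)^2}.$$
Both factors in the last numerator are at most $1-2wy/b$, because $4w\le b$ and $w\le1$. The first factor is nonnegative. So the maximum is $4w^2/b$, attained at $z=-1$. This value exceeds $1$ exactly when $w<-1/3$, and it is decreasing in $w$ there.

**(b)** On $\mathbf 1^\perp$, we have $\|G(z)\|\le2\lambda^2/(1-\lambda)^2$.

**(c)** Testing on an eigenvector gives $\nu\ge-1-2\operatorname{Re}G_w(z)$. At $z=e^{\mathrm it_nb/2}$,
$$t_nG_w(z)\longrightarrow\frac{\mathrm ib/2}{(a-\mathrm ib/2)^2},$$
whose real part is $-ab^2/(2(a^2+b^2/4)^2)<0$. ∎

### E The Proof of Theorem 3

Sufficiency is Theorem 1(b). Suppose that $\nu>0$.

**Step 1: an oscillation in which every local phase is a contraction.** For $|z|=1$, $z\ne1$, put $\Gamma=I+2G(z)$. Then $\Gamma\mathbf 1=\omega\mathbf 1$, where $\omega=(z+1)/(z-1)$ is purely imaginary. The matrix $\Gamma-\omega I$ is invertible on $\mathbf 1^\perp$ unless $z=2w/(1+w)$ for an eigenvalue $w\neq1$ of $W$. Since $\nu>0$, we can fix a root of unity $z\ne1$ outside this finite set, and $a\in\mathbb C^N$, with $\operatorname{Re}(a^*\Gamma a)<0$.

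For $u\in\mathbb C^N$, define $\sigma_i(u)=-\operatorname{Re}(u_i^*(\Gamma u)_i)$. If $\xi=-G(z)u$, then
$$\sigma_i(u)=|\xi_i|^2-|\xi_i-u_i|^2 .$$
The numbers $\sigma_i(a)$ have mean $\bar\sigma>0$. Solve $(\Gamma-\omega I)b=\sigma(a)-\bar\sigma\mathbf 1$, and put $a'=\theta^{-1}\mathbf 1+\theta b$ for $\theta>0$. Because $\omega$ is imaginary,
$$\sigma_i(a')=-\operatorname{Re}((\Gamma-\omega I)b)_i+\theta^2\sigma_i(b)=\bar\sigma-\sigma_i(a)+O(\theta^2).$$
Now set $u^{(i)}=(a_i,a_i',0)\in\mathbb C^3$, $\xi=-G(z)u$ and $p=\xi-u$. Then $\|\xi^{(i)}\|^2-\|p^{(i)}\|^2=\bar\sigma+O(\theta^2)$. The second coordinate of $p^{(i)}$ is $-\theta^{-1}z/(z-1)+O(\theta)$. Fixing $\theta$ small, we obtain
$$0<\|p^{(i)}\|<\|\xi^{(i)}\|\quad\text{for every }i.$$

**Step 2: realizing each contraction by $\tau$ gradient steps.** Fix $i$ and drop it from the notation. Join $\xi/\|\xi\|$ to $(0,0,1)$, and then to $p/\|p\|$, by two quarter circles. Divide these into $\lfloor\tau/2\rfloor$ and $\lceil\tau/2\rceil$ equal arcs, with end points $n_0,\dots,n_\tau$. Consecutive points have a real inner product equal to $1-O(\tau^{-2})$.

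Let $\ell=\log(\|\xi\|/\|p\|)>0$, and put
$$\xi_k=\|\xi\|e^{-\ell k/\tau}n_k,\qquad d_k=(1-\tau^{-2})\xi_k-\xi_{k+1}.$$
Then $\xi_k^*d_k=\|\xi_k\|^2(\ell/\tau+O(\tau^{-2}))$ is real, and $\|d_k\|=O(\|\xi_k\|/\tau)$. Define the Hermitian matrix $A_k$ by
$$\gamma A_k=\tau^{-2}I+\frac{d_kd_k^*}{\xi_k^*d_k}.$$
It satisfies $(I-\gamma A_k)\xi_k=\xi_{k+1}$. For large $\tau$, the matrix $\gamma A_k$ is positive definite with norm $O(1/\tau)$.

All constants here depend only on the choices in Step 1. So, if $\gamma\tau L\ge C(W)$, we obtain matrices $0\prec A_{i,k}\prec LI$ whose gradient steps carry $\xi^{(i)}$ to $p^{(i)}$. They act as symmetric matrices on $\mathbb R^6=\mathbb C^3$.

**Step 3: reaching the oscillation.** Put $S^\dagger=(zI-\mathcal A)^{-1}\mathcal Bu$. By (3), its first component is $-G(z)u=\xi$. With the local steps of Step 2, the state $S^\dagger$ thus produces the accumulated update $u$, and the next state is $zS^\dagger$. By complex linearity, the states continue as $z^rS^\dagger$.

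By Cayley–Hamilton, $(zI-\mathcal A)^{-1}$ is a polynomial in $\mathcal A$. Hence some finite sequence of updates $u_0,\dots,u_{m-1}$ drives (3) from $0$ to $S^\dagger$.

**Step 4: one fixed loss per node.** Use coordinates $(s,t,\zeta)\in\mathbb R\times\mathbb R\times\mathbb C^3$. The coordinate $s$ will identify the local step, and $t$ will count all steps. Choose nonzero reals $c_i$ with sum zero, and let
$$f_i^0=\tfrac L4\big((s-c_i)^2+t^2+\|\zeta\|^2\big).$$
Run DSE on these losses from $(0,1,0)$, and call this the base run. If it does not converge, we are done.

Otherwise, let $x_\infty$ and $h_\infty$ be its limits. By (3), $q_r\to-\tilde h_\infty$ and $x_\infty=Wx_\infty-\bar h_\infty$. So $\bar h_\infty=0$ and the nodes agree in the limit, which forces $x_\infty=0$. With $\beta=1-\gamma L/2$, the position of node $i$ at step $k$ of round $r$ has $t=\beta^{r\tau+k}$ and $\zeta=0$. As $r\to\infty$, it tends to
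$$P_{i,k}=\big((1-\beta^k)c_i,\ 0,\ 0\big).$$
For each $i$, these $\tau$ points are distinct. Apply Lemma 5.4 there with $B_k=\operatorname{diag}(L/2,L/2,A_{i,k})$. The added terms are quadratic in $\zeta$, so the base run is unchanged. From some round $r_0$ on, its positions lie within half the radius of the balls on which the cutoffs equal $1$.

Finally, for $0\le j<m$, add to $f_i$ the term $\epsilon\,\chi_{i,j}\operatorname{Re}(g_{i,j}^*\zeta)$. Here $\chi_{i,j}$ is a smooth compactly supported bump. It equals $1$ near the base position at the last step of round $r_0+j$, and its support meets no other level $t=\beta^n$. Choose the vectors $g_{i,j}\in\mathbb C^3$ successively so that the $\zeta$-part of the accumulated update in that round is $\epsilon u_j^{(i)}$. By linearity, they do not depend on $\epsilon$.

For small $\epsilon$, the instance is regular. The $\zeta$-coordinates are $O(\epsilon)$ uniformly in time, so from round $r_0$ on the run stays where the relevant cutoffs are constant, and $(s,t)$ follows the base run. From round $r_0+m$ on, the $\zeta$-part of $x_r$ equals $\epsilon z^{r-r_0-m}\xi$. This sequence is periodic and not constant. ∎

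### F The Proof of Theorem 4

Put $e_r=x_r-x^\circ$ and $p_r=e_r-(h_r-h^\circ)$. Strong convexity gives $\|p_r\|\le\rho\|e_r\|$ with $\rho=(1-\gamma\mu)^\tau$. Taking the inverse on $\mathbf 1^\perp$, define
$$\zeta_r=(I-W)^{-1}W(q_r+h^\circ)-\tilde e_r,\qquad V_r=\|e_r\|^2+\|\zeta_r\|^2 .$$
Consider the components along an eigenvector of $W$ with eigenvalue $w\ne1$, and set $\eta=wp_r-(1-w)\zeta_r$. Then (3) reads
$$e_{r+1}=w\eta,\qquad\zeta_{r+1}=\zeta_r+(1-w)\eta .$$
Direct expansion gives two identities:
$$\|p_r\|^2+\|\zeta_r\|^2-\|e_{r+1}\|^2-\|\zeta_{r+1}\|^2=\|p_r-e_{r+1}\|^2+(1-w)(1+3w)\|\eta\|^2,$$
$$\zeta_{r+1}=\frac w{1-w}(p_r-e_{r+1})-2e_{r+1}.$$
Along $\mathbf 1$, we have $\bar e_{r+1}=\bar p_r$ and $\bar\zeta_r=0$. Summing over the eigenvectors and using $w\ge-1/3$, the first identity gives
$$V_r-V_{r+1}\ge(1-\rho^2)\|e_r\|^2+\|p_r-e_{r+1}\|^2 .$$
The second gives
$$V_{r+1}\le9\|e_{r+1}\|^2+\frac{2\|p_r-e_{r+1}\|^2}{(1-\lambda)^2}\le18\|e_r\|^2+\frac{20\|p_r-e_{r+1}\|^2}{(1-\lambda)^2}.$$
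Since $(1-\rho^2)^{-1}\le1+1/(\gamma\tau\mu)$, it follows that $V_{r+1}\le K(V_r-V_{r+1})$. Iterate this, and use $\|\zeta_0\|\le\|h^\circ\|/(1-\lambda)$. ∎

### G The Proof of Theorem 5

Define $\mathcal E$ with $g_k(W)$ in place of $G_k$. Consider the matrices $W=tU+(1-t)Q$, where $0<t<1$ and $U$ is a cyclic shift of any size $N\ge2$. They are normal, they satisfy Assumption 1, and their eigenvalues on $\mathbf 1^\perp$ are dense in the unit disc. We claim that one of them admits a finite zero-mean sequence with $\mathcal E(v)<0$.

Suppose not, and test $\mathcal E$ on complex multiples of an eigenvector. This shows that all Hermitian Toeplitz matrices with diagonal $1$ and $k$-th subdiagonal $g_k(w)$ are positive semidefinite. By density, this holds for every $|w|\le1$. By Herglotz's theorem, the $g_k(w)$ are then the moments of a probability measure on the unit circle. Consequently $|g_k(w)|\le1$, and
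$$\Phi(\zeta,w)=\sum_{k\ge1}g_k(w)\zeta^k$$
has real part greater than $-\frac12$ for $|\zeta|<1$. Equivalently, $|\Phi/(1+\Phi)|<1$. By the Schwarz lemma,
$$\Psi(\zeta,w)=\frac{\Phi(\zeta,w)}{\zeta\,(1+\Phi(\zeta,w))}$$
satisfies $|\Psi|\le1$. Since $g_k(1)=1$, we also have $\Psi(\zeta,1)=1$.

The degree bound and the maximum principle give $|g_k(w)|\le|w|^{Dk}$ for $|w|\ge1$. So $\Psi$ is holomorphic near each point $(\zeta,1)$ with $|\zeta|<1$, and $m(\zeta)=\partial_w\Psi(\zeta,1)$ is holomorphic. The function $|\Psi(\zeta,e^{\mathrm i\varphi})|^2$ is maximal at $\varphi=0$, which forces $m(\zeta)$ to be real. Hence $m$ is constant.

Julia's lemma states that a holomorphic $f$ with $|f|\le1$ on the disc, $f(1)=1$ and $f'(1)=m$ satisfies
$$|1-f(w)|^2\le m\,\frac{1-w}{1+w}\,\big(1-|f(w)|^2\big)\qquad(0<w<1).$$
Apply it to $f=\Psi(\zeta,\cdot)$ and let $\zeta\uparrow1$. By Abel's theorem and $\sum_kg_k(w)=0$, we have $\Psi(\zeta,w)\to0$. Thus $1\le m(1-w)/(1+w)$ for all $w\in(0,1)$, which is impossible. This proves the claim.

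Fix such $W$ and $v$. Since $\delta\le2/(\gamma\tau L)$, condition (2) holds once $\gamma\tau L$ exceeds a constant. Run the block from Lemma 5.3 $j$ times, separated by $n$ rounds with $\phi=0$. Because $W$ is normal and $g_k(w)\to0$ for $|w|<1$, we have $g_k(W)\to Q$. As $n\to\infty$, earlier blocks therefore affect later ones only through their means. By induction on $j$, the final averaged iterate tends to $\rho^jx_0$. Since $j$ is arbitrary, the amplification is unbounded. ∎
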